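# Layerwise Supervised Training of PDHG-Net Attains the Optimal Message-Passing Rates for Linear Programming

Claude

*Autonomous unpublished manuscript*

## Abstract

PDHG-Net is an unrolled network trained to predict optimal solutions of linear programs (LPs). Its theory shows that some choice of weights reproduces the primal-dual hybrid gradient (PDHG) method, but does not say what training finds. We prove that supervised training, done one layer at a time, finds an accelerated LP algorithm. Each layer fits either the optimal solution or its slack by minimizing a convex form of the squared loss. No step size, extrapolation or restart criterion is supplied.

On every training set of solvable LPs, a network with $K$ stages ($K$ a power of two) has root-mean-square infeasibility at most $\Lambda R/K$ and mean duality gap at most $2\Lambda R^2/K$. Here $\Lambda$ bounds the matrix norms and $R$ is the root-mean-square norm of the labels. If the solutions are unique, the loss decays like $2^{-K/(16\kappa)}$, where $\kappa$ is the sharpness condition number of the training set on a bounding box. The same weights achieve this under every rescaling of the variable and constraint families, with the loss and $\kappa$ measured in the rescaled norm. In the worst case, no message-passing network with the same receptive field improves the infeasibility bound by more than a factor of two, or the exponent by more than a constant factor when $\kappa\ge2$. The guarantees transfer, in probability, to new instances from the training distribution, with a sample size nearly logarithmic in the LP size.

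## 1. Introduction

First-order methods (FOMs) are now a standard tool for large-scale linear programming, because they access the constraint matrix only through matrix-vector products. The leading example is PDHG (Chambolle & Pock, 2011). The plain method is slow, and its practical form, PDLP, depends on restarts, rescaling and careful step sizes (Applegate et al., 2021; 2023).

Learning to optimize (L2O) aims to obtain such improvements from solved examples. Li et al. (2024) unroll PDHG into a multi-channel network, PDHG-Net, and train it by regression on primal-dual solutions. Its predictions make good warm starts for PDLP. They prove that the network can reproduce PDHG, and observe that training may do better whenever the PDHG weights do not minimize the loss.

This leaves the central step unexplained. The training problem is nonconvex, and its loss mentions neither feasibility nor optimality. If an LP has several solutions, its label may not even be predictable. The theory of such networks for LP mostly concerns weights written down by hand (see Appendix A). We therefore ask:

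> *Does fitting a network to solved instances provably produce a fast LP algorithm?*

We answer this positively for layerwise training. A fitted layer leaves an error that is uncorrelated with its inputs. If layers alternately predict the solution and its slack, these orthogonality relations combine with the skew symmetry of the LP optimality conditions. They force each new residual to be orthogonal to the accumulated earlier ones, as in the conjugate gradient method, despite the inequality constraints and the ReLU activations.

Our contributions are the following.

- **Convex Training:** We give a PDHG-Net of logarithmic width whose layers are trained by small convex programs. Every stationary point of these programs has the guarantees below.
- **Guarantee for Every Training Set:** The infeasibility and the duality gap are $O(1/K)$, for any optimal labels and any number and sizes of instances. A bound also holds separately for each constraint family (Theorem 3.1).
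- **Learned Acceleration and Preconditioning:** On sharp instances with unique solutions, $O(\kappa\log(1/\epsilon))$ stages suffice. This has the form of the guarantee for restarted PDHG, and it holds simultaneously for all family-wise diagonal rescalings (Theorem 3.2). For a fixed rescaling, periodic relabeling removes the uniqueness assumption (Corollary 3.3).
- **Generalization and Optimality:** We bound the failure probability on new instances from the same distribution (Theorem 3.5). We also show that the infeasibility rate and the linear rate are worst-case optimal among local networks of any width (Theorem 3.6).

The results concern layerwise training. We do not prove convergence of end-to-end backpropagation.

## 2. Layerwise-Trained PDHG-Net for Large-Scale LP

### 2.1 The LP and the Standard PDHG Guarantees

We minimize $c^\top x$ over $x\in\mathbb R^n$ subject to $m$ constraints, each of the form $(Gx)_i\ge h_i$ or $(Gx)_i=h_i$. Each variable is nonnegative or free, and other bounds are written as constraints. With dual variable $y$, put

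$$
z=\begin{pmatrix}x\\y\end{pmatrix},\qquad
A=\begin{pmatrix}0&-G^\top\\G&0\end{pmatrix},\qquad
q=\begin{pmatrix}c\\-h\end{pmatrix},\qquad F(z)=Az+q .
$$

The coordinates of $z$ are the *nodes* of the instance. The sign restrictions on $z$ define a cone $\mathcal K$, a product of copies of $\mathbb R_+$ and $\mathbb R$. Its dual cone $\mathcal K^*$ has factors $\mathbb R_+$ and $\{0\}$. A point $z^*$ is optimal exactly when

$$
z^*\in\mathcal K,\qquad w^*:=F(z^*)\in\mathcal K^*,\qquad (z^*)^\top w^*=0. \tag{1}
$$

We call $w^*$ the *slack*. It consists of the reduced costs and the constraint slacks.

Let $|\cdot|$ be the Euclidean norm. For $z\in\mathcal K$, the combined primal and dual infeasibility and the duality gap are

$$
\operatorname{res}(z)=\operatorname{dist}(F(z),\mathcal K^*),\qquad
\operatorname{gap}(z)=|c^\top x-h^\top y|=|q^\top z| .
$$

Since $A^\top=-A$, we have $z^\top F(z)=q^\top z$.

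The averaged PDHG iterate, which the weights of Li et al. (2024) reproduce, converges at rate $O(1/K)$. On a problem with sharpness condition number $\kappa$, restarted PDHG needs $O(\kappa\log(1/\epsilon))$ iterations. Without restarts, the last iterate can need order $\kappa^2\log(1/\epsilon)$ (Applegate et al., 2023).

### 2.2 Design of the Network

**Node types.** Every node has one of $T$ types. Nodes of one type are all variables or all constraints, and have the same sign restriction. The basic case is $T=2$. Finer types can distinguish the families of a model, such as capacity and demand constraints. We write $v^t$ for the vector that agrees with $v$ on type $t$ and vanishes elsewhere.

**Heads.** A *channel* holds one number per node. A *head* forms a linear combination of channels and projects it onto a box $C$. At a node $\nu$ of type $t$,

$$
\operatorname{Head}_C(p_1,\dots,p_d)_\nu=\operatorname{Proj}_{C_\nu}\Big(\sum_{l=1}^d\theta_{t,l}\,(p_l)_\nu\Big).
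$$

Each head has its own weights $\theta$, shared by all instances. Slack heads use $C=\mathcal K^*$. Solution heads use

$$
C=B:=\mathcal K\cap[-M,M]^{n+m},
$$

where $M\in(0,\infty]$ is a fixed bound on the entries of the labels.

**Memory.** A *dyadic block* is a set $\{(b-1)2^l+1,\dots,b2^l\}$ with integers $b\ge1$ and $l\ge0$. For a sequence $v_1,v_2,\dots$, let $\Sigma_kv$ be the list of the sums $\sum_{k'\in I,\,k'\le k}v_{k'}$ over the dyadic blocks $I$ containing $k$. The list includes $v_k$ and has at most $1+\lceil\log_2k\rceil$ distinct entries. The list $\Sigma_0v$ is empty.

> **Architecture**
>
> Initialize $z_0=0$ and $F_{-1}=F_0=F(z_0)$. For $k=1,\dots,K$:
>
> $$
> \begin{aligned}
> z_k&=\operatorname{Head}_B\big(q,\ z_{k-1},\ F_{k-1},\ F_{k-2},\ \Sigma_{k-1}z,\ \Sigma_{k-1}r,\ \Sigma_{k-1}(Ar^1),\dots,\Sigma_{k-1}(Ar^T)\big),\\
> F_k&=Az_k+q,\\
> w_k&=\operatorname{Head}_{\mathcal K^*}\big(z_k,\ F_k,\ \Sigma_{k-1}r\big),\\
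> r_k&=w_k-F_k .
> \end{aligned}
> $$
>
> Output $z_K$, or the average $\bar z_I=|I|^{-1}\sum_{k\in I}z_k$ over a dyadic block $I$.

Only $z_k$ and $r_k$ are multiplied by $A$. Splitting $r_k$ by type does not increase the number of matrix entries used.

For $T=2$ this is a PDHG-Net with $2K$ layers, width $O(\log 2K)$ and a linear readout. To see this, set the two step parameters in each layer of Li et al. (2024) to one and the extrapolation matrix to zero. Store each signed channel $v$ as the pair $\operatorname{ReLU}(v),\operatorname{ReLU}(-v)$. Carry $c$ and $h$ in this way, together with a constant channel supplied through their initial point. A layer then computes the ReLU of any linear combination of the stored channels and their products with $A$. Projection onto an interval is a linear combination of two such units and the constant channel.

The heads may receive any further inputs, for example the embeddings of an arbitrary graph neural network (GNN). The running sums may also be replaced by skip connections from all earlier stages. Neither change affects Sections 3.1 and 3.2, which only require the listed channels to lie in the span of the inputs.

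### 2.3 Network Training

**Training dataset.** The dataset $\mathcal I$ is any finite set of LPs, each labeled with an optimal $z^*\in B$. The slack label $F(z^*)$ costs one more multiplication. We write $\mathbb E$ for the average over $\mathcal I$. For channels $u,v$, set

$$
\langle u,v\rangle=\mathbb E\,u^\top v,\qquad \|v\|^2=\langle v,v\rangle .
$$

The operator $A$ acts instance by instance and is skew for this inner product. The squared loss after stage $k$ is

$$
\mathcal L_k=\|z_k-z^*\|^2=\sum_t\mathcal L_k^t,\qquad \mathcal L_k^t=\|(z_k-z^*)^t\|^2 .
$$

**Loss function.** We train the heads in order, with earlier heads frozen. A head with label $a\in\{z^*,w^*\}$, box $C$ and pre-activation $v$ minimizes

$$
J(v)=\|v-a\|^2-\|v-\operatorname{Proj}_Cv\|^2. \tag{2}
$$

This is the matching loss of Auer et al. (1995). It equals the squared error of the output wherever the projection is inactive. Its gradient $2(\operatorname{Proj}_Cv-a)$ is that of the squared error with the activation skipped in the backward pass.

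**Definition 2.1.** A head with label $a$ and output $\hat a\in C$ is *calibrated* if, for every type $t$ and every input channel $p$,

$$
\langle a-\hat a,\,p^t\rangle=0,\qquad \langle a-\hat a,\,\hat a^t\rangle\ge0. \tag{3}
$$

A network is *trained* if all its heads are calibrated.

**Proposition 2.2.** *The loss (2) is convex in the weights of the head and attains its minimum. Every stationary point is calibrated.*

Condition (3) is all that we use about training. In particular, the results cover every stationary point of simultaneous training of all heads with gradients stopped between them.

## 3. Guarantees for the Trained Network

We use the convention $z_{K+1}=z^*$, so $\mathcal L_{K+1}=0$. Proofs are in the appendices.

### 3.1 Why Training Solves the LP

Let $\Lambda$ bound $\|G\|_2$ on $\mathcal I$, and let $R=\|z^*\|$. Let $\Lambda_{tt'}$ bound the spectral norm of the submatrix of $A$ with rows of type $t$ and columns of type $t'$. Let $\operatorname{res}_t$ be the infeasibility on the nodes of type $t$.

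**Theorem 3.1.** *For every dataset, every trained network and every dyadic block $I=\{i,\dots,j\}\subseteq\{1,\dots,K\}$,*

$$
\big(\mathbb E\operatorname{res}(\bar z_I)^2\big)^{1/2}\le\frac{\Lambda\sqrt{\mathcal L_i-\mathcal L_{j+1}}}{|I|},\qquad
\mathbb E\operatorname{gap}(\bar z_I)\le\frac{2\Lambda R\sqrt{\mathcal L_i-\mathcal L_{j+1}}}{|I|}. \tag{4}
$$

*Moreover, for every type $t$,*

$$
\big(\mathbb E\operatorname{res}_t(\bar z_I)^2\big)^{1/2}\le\frac1{|I|}\sum_{t'}\Lambda_{tt'}\sqrt{\mathcal L_i^{t'}-\mathcal L_{j+1}^{t'}} . \tag{5}
$$

*In particular, if $K$ is a power of two and $I=\{1,\dots,K\}$, the bounds in (4) are at most $\Lambda R/K$ and $2\Lambda R^2/K$.*

The bounds involve the *decrease* of the loss. If training stops making progress, the network has solved the LPs, whether or not it has reproduced the labels. This is why the labels may be arbitrary optimal solutions.

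By (5), the violation in a constraint family is controlled by the variable families that occur in it. The size of the dual solution does not enter, and neither does a badly scaled family elsewhere in the model.

The second multiplied channel is needed. Take the two LPs with zero cost, one free variable and the constraint $x=1$ or $x=-1$. Their dual labels vanish, so calibrated dual predictions vanish too. If only $z_k$ were multiplied by $A$, the variable would never learn the right-hand side.

### 3.2 Comparing against Restarted PDHG

A *rescaling* is a positive diagonal matrix $D$ whose entries depend only on the type. Set

$$
|v|_D=|D^{-1}v|,\qquad \|v\|_D=\|D^{-1}v\|,\qquad \mathcal L_k^D=\|z_k-z^*\|_D^2 .
$$

Let $\Lambda_D>0$ bound $\|DAD\|_2$ on $\mathcal I$. For $T=2$, choosing $D$ amounts to choosing the primal weight of PDLP. If all instances have the same nodes and each node is its own type, $D$ ranges over all diagonal preconditioners.

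Let $M<\infty$. Call an instance *$\mu$-sharp toward a set $S\subseteq B$* if, for every $z\in B$,

$$
\max_{u\in\mathcal K,\ |u-z|_D\le\delta(z)}F(z)^\top(z-u)\ \ge\ \mu\,\delta(z)^2,\qquad \delta(z):=\min_{p\in S}|z-p|_D. \tag{6}
$$

The quantity $F(z)^\top(z-u)$ is the Lagrangian primal-dual gap of $z$ against $u$. Thus (6) is the sharpness condition of Applegate et al. (2023), imposed on $B$ at the single radius $\delta(z)$.

Let $Z^*$ be the solution set. Every instance is $\mu$-sharp toward $Z^*\cap B$ for some $\mu>0$ (Lemma D.1). In particular, an instance with a unique solution is sharp toward its label.

**Theorem 3.2.** *Let $M<\infty$. Every trained network satisfies, simultaneously for all rescalings $D$ and all $\kappa\ge1$,*

$$
\mathcal L_K^D\le2^{-\lfloor K/(16\kappa)\rfloor}\,\mathcal L_0^D+\tfrac43\,\beta_D(\kappa), \tag{7}
$$

*where*

$$
\beta_D(\kappa)=\mathbb E\Big[\mathbf 1\{\text{not }(\Lambda_D/\kappa)\text{-sharp toward }\{z^*\}\}\cdot\max_{z\in B}|z-z^*|_D^2\Big].
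$$

*If all instances have unique primal-dual solutions, then $\beta_D(\kappa)=0$ for some finite $\kappa$.*

Training uses none of $D$, $\kappa$ and $\Lambda_D$. It nevertheless obtains the linear dependence on $\kappa$ for which PDHG needs restarts, and does so for the best rescaling in hindsight. Passing back to the unweighted loss multiplies the bound by the square of the largest entry of $D$ and leaves the exponent unchanged. Poorly conditioned instances contribute only their share $\beta_D(\kappa)$.

LPs with several solutions can be handled by relabeling. Fix $D$ and train in *phases*. A phase runs the architecture from the output $z_0$ of the previous phase, with each instance labeled by the point of $Z^*\cap B$ nearest to $z_0$ in $|\cdot|_D$. It ends at the first power of two $\ell$ for which

$$
\mathbb E\,\delta(\bar z_{\{1,\dots,\ell\}})^2\le\tfrac12\,\mathbb E\,\delta(z_0)^2 ,
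$$

where $\delta$ is the distance to $Z^*\cap B$, and it outputs this average. The labels and the stopping test are needed only during training.

**Corollary 3.3.** *Let $M<\infty$ and $\kappa\ge1$. If every instance is $(\Lambda_D/\kappa)$-sharp toward $Z^*\cap B$, every phase has fewer than $16\kappa$ stages. Every dataset satisfies this hypothesis for some finite $\kappa$.*

The convex programs need not be solved exactly. Call a head *$\eta$-calibrated* if, for all types $t$ and all $p$ in the span of its inputs,

$$
|\langle a-\hat a,p^t\rangle|\le\eta\|p\|,\qquad \langle a-\hat a,\hat a^t\rangle\ge-\eta .
$$

**Proposition 3.4.** *Take $D$ to be the identity and $\Lambda_D=1$, with the data scaled so that $\|G\|_2\le1$ on $\mathcal I$ and $\|z^*\|,\|q\|\le1$. Let $0<\eta\le1$.*

1. *Gradient descent with weight decay, on orthonormalized inputs, produces an $\eta$-calibrated head in $O(\eta^{-2}\log(2/\eta))$ steps.*
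2. *If all heads are $\eta$-calibrated and $K$ is a power of two, then $\mathbb E\operatorname{res}(\bar z_{\{1,\dots,K\}})^2\le K^{-2}+O(\eta)$.*
3. *If all heads are $\eta$-calibrated and $M<\infty$, then (7) holds with an additional term $O(\kappa^2\eta)$.*

*The implied constants depend only on $T$.*

### 3.3 Generalization to Unseen Instances

Let $\mathcal P$ be any distribution of labeled LPs with $T$ types, at most $N$ nodes and labels in $B$. The sizes and matrices may vary between instances. Consider the architecture of Section 2.2 without further inputs. Fix a block $I$ and a rescaling $D$, and let $\operatorname{err}$ be one of $\operatorname{res}(\bar z_I)$, $\operatorname{gap}(\bar z_I)$ and $|z_K-z^*|_D$.

**Theorem 3.5.** *Fix $\epsilon>0$ and $\zeta\in(0,1)$. Let $\mathcal I$ consist of $s$ independent samples from $\mathcal P$. With probability at least $1-\zeta$, all choices of weights satisfy*

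$$
\mathcal P(\operatorname{err}>\epsilon)\le2\,\mathbb E\,\mathbf 1\{\operatorname{err}>\epsilon\}+\alpha,\qquad
\alpha=O\!\left(\frac{T^2K^2\log(2K)\log(2sNK)+\log(1/\zeta)}{s}\right).
$$

*Consequently, each of the following holds for trained networks with probability at least $1-\zeta$.*

1. *Suppose $\|G\|_2\le\Lambda$ and $|z^*|\le R_0$ almost surely, and $K$ is a power of two. Then*
$$
\mathcal P\big(\operatorname{res}(\bar z_{\{1,\dots,K\}})>\epsilon\big)\le2\Big(\frac{\Lambda R_0}{K\epsilon}\Big)^2+\alpha .
$$
2. *Let $M<\infty$, $\kappa\ge1$ and $\epsilon<R_0$. Suppose that almost surely $\|DAD\|_2\le\Lambda_D$, $|z^*|_D\le R_0$, and the instance is $(\Lambda_D/\kappa)$-sharp toward its label. For $K=\lceil16\kappa\rceil\lceil\log_2(sR_0^2/\epsilon^2)\rceil$,*
$$
\mathcal P\big(|z_K-z^*|_D>\epsilon\big)\le\alpha .
$$

In the second case, failure probability $\gamma$ on a new instance requires only

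$$
s=\widetilde O\big(T^2\kappa^2\log^2(2R_0/\epsilon)\,\log(2N)/\gamma\big)
$$

solved examples, where $\widetilde O$ hides logarithms of this expression and of $1/\zeta$. For a given $\kappa$, both high precision and large size are cheap in data.

### 3.4 Comparing against Arbitrary GNNs

In the architecture of Section 2.2, the output at a node depends only on data within distance $2K-2$ in the variable-constraint graph. Call any solver with this property *$K$-local*. This includes all message-passing networks with $2K-2$ rounds and no global pooling, with any width, activations, node identifiers and training method.

**Theorem 3.6.** *For every $K\ge1$ the following hold.*

1. *There is a dataset with $R>0$ and $\Lambda=\max_{\mathcal I}\|G\|_2>0$ on which the output $z$ of every $K$-local solver satisfies*
$$
(\mathbb E\operatorname{res}(z)^2)^{1/2}\ge\frac{\Lambda R}{2K} .
$$
2. *For every $\kappa>1$ there is such a dataset, with all instances $(\Lambda/\kappa)$-sharp toward their labels in the Euclidean norm, on which every $K$-local solver satisfies*
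$$
\|z-z^*\|^2\ge\frac12\Big(\frac{\kappa-1}{\kappa+1}\Big)^{2K-2}R^2 .
$$

The proof uses the classical chain instances. It shows that, in the worst case, neither extra width nor end-to-end training can improve the infeasibility bound $\Lambda R/K$ by more than a factor of two. For $\kappa\ge2$, they cannot improve the order of the exponent in Theorem 3.2.

## 4. Conclusions and Future Direction

Layerwise regression on solutions and slacks turns PDHG-Net into an LP solver with worst-case optimal message-passing rates. The effects of step-size selection, restarts and family-wise preconditioning all follow from the stationarity conditions of the training problems.

Two questions remain. The first is whether end-to-end backpropagation has comparable guarantees, and how the two forms of training compare in experiments, which we have not run. The second concerns mixed integer programming. The proof of the infeasibility bounds uses only that the labels are feasible, so it also applies to integer labels, with $c$ and $y^*$ set to zero. The resulting predictions are fractional, and a guarantee for rounding them would require a new idea.

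## Appendix A. Related Work

### A.1 L2O for Large-Scale LP

Chen et al. (2023) prove that GNNs can represent LP solutions, and Qian et al. (2024) show that they can simulate interior-point methods. Li et al. (2024) and Yang et al. (2024) construct weights that reproduce FOMs for linear and quadratic programs. Chen et al. (2026) show that a PDHG-based network can accelerate in a linearized regime. These are statements about expressive power.

Prasad & Sharma (2026) bound the sample complexity of tuning PDHG parameters. Ranjan et al. (2026), Sul et al. (2026) and Liu et al. (2026) learn step sizes or other accelerations of an existing method. We know of no earlier proof that supervised training yields an LP solver with optimal rates on arbitrary data.

### A.2 Guarantees for Layerwise Training

Layerwise training is common in deep unrolling (Borgerding et al., 2017). The closest guarantee is that of Karan et al. (2024), whose layerwise-trained network matches Bayes approximate message passing for compressed sensing with Gaussian measurements and product priors. Fahy et al. (2024) analyze greedily learned preconditioners for gradient descent. Häusner et al. (2026) greedily train the inner steps of alternating minimization. Our analysis assumes no matrix distribution and does not compare a layer with a step of a reference algorithm.

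### A.3 Sources of the Techniques

The equality in (3) is known as multiaccuracy, and its link to matching losses appears in Gopalan et al. (2023). Charging changes in prediction to decreases in loss is the basic step in agreement protocols and networked regression (Aaronson, 2005; Kearns et al., 2025). For linear equations, error minimization yields orthogonal residuals in the method of Craig (1955). Lemma C.1 obtains this effect for inequalities, with weights shared across instances, and adds control of complementarity. Dyadic time scales are used for restarts by Renegar & Grimmer (2022). The counting in Appendix F follows Bartlett et al. (2019). The chain argument in Appendix G is classical (Nemirovsky, 1992; Scaman et al., 2017).

## Appendix B. Proof of Proposition 2.2

The loss and the weights separate over types, so fix one type and restrict all vectors to it. Write $\Pi=\operatorname{Proj}_C$. The function

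$$
\Phi(v)=\max_{p\in C}\big(2\langle v,p\rangle-\|p\|^2\big)=\|v\|^2-\|v-\Pi v\|^2
$$

is convex with gradient $2\Pi v$. Hence $J(v)=\Phi(v)-2\langle v,a\rangle+\|a\|^2$ is convex with gradient $2(\Pi v-a)$. The pre-activation $v$ is linear in the weights.

Since $a\in C$, the projection inequality gives

$$
\langle a-\Pi v,\ \Pi v-v\rangle\ge0. \tag{8}
$$

Thus $J(v)=\|\Pi v-a\|^2+2\langle a-\Pi v,\Pi v-v\rangle\ge0$. The weight space is covered by finitely many closed polyhedra on each of which $J$ is quadratic. A quadratic that is bounded below on a nonempty polyhedron attains its infimum there, by the Frank–Wolfe theorem. So $J$ has a minimizer.

At a stationary point, $a-\Pi v$ is orthogonal to every input, and hence to $v$. Then (8) gives $\langle a-\Pi v,\Pi v\rangle\ge0$. ∎

## Appendix C. Proof of Theorem 3.1

Define

$$
e_k=z^*-z_k,\qquad f_k=w^*-w_k,\qquad d_k=z_k-z_{k-1}.
$$

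Then

$$
e_k=d_{k+1}+e_{k+1},\qquad F_k=w^*-Ae_k,\qquad r_k=Ae_k-f_k. \tag{9}
$$

Since $e_{K+1}=0$, the auxiliary point $z_{K+1}=z^*$ is calibrated for any inputs. Summing (3) over types shows that the error of a head is also orthogonal to each unrestricted input.

**Lemma C.1.** *Consider a trained network started from any channel $z_0\in B$. Let $I=\{i,\dots,j\}\subseteq\{1,\dots,K\}$ be a dyadic block and $t$ a type.*

*(a) For $1\le k\le K+1$, we have $\|d_k^t\|^2\le\mathcal L_{k-1}^t-\mathcal L_k^t$ and $\|z_k\|\le\|z^*\|$. Also $\mathcal L_{j+1}^t\le\|(\bar z_I-z^*)^t\|^2$.*

*(b) For $1\le k\le K$, we have $\|r_k^t\|\le\|(Ad_{k+1})^t\|$. Moreover,*

$$
\Big\|\sum_{k\in I}r_k^t\Big\|^2=\sum_{k\in I}\|r_k^t\|^2 .
$$

*(c) For $1\le k\le K$,*

$$
\langle w^*,z_k\rangle=-\langle Ad_k,d_{k+1}\rangle,\qquad
\langle w_k,z^*\rangle=\langle r_k,d_{k+1}\rangle .
$$

*Proof.* **(a)** Let $p$ lie in the span of the inputs of $z_k$. By (3), $\langle e_k^t,(z_k-p)^t\rangle\ge0$. Therefore

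$$
\|e_k^t\|^2+\|(z_k-p)^t\|^2\le\|(z^*-p)^t\|^2 .
$$

Take $p=z_{k-1}$ and $p=0$ for the first two claims. For the third, take $k=j+1$ and $p=\bar z_I$, which is a multiple of an entry of $\Sigma_jz$.

**(b)** Let $k\in I$ with $k>i$, and put $\sigma=\sum_{l=i}^{k-1}r_l^t$. The vector $A\sigma$ is an input of $z_k$. The vector $\sigma$ is the type-$t$ part of an input of $w_k$. By (9), skew symmetry and (3),

$$
\langle\sigma,r_k^t\rangle=\langle\sigma,r_k\rangle=-\langle A\sigma,e_k\rangle-\langle\sigma,f_k\rangle=0 .
$$

Adding the residuals one at a time proves the stated equality.

Next, $F_k$ is an input of $w_k$, so (3) gives

$$
\langle r_k^t,f_k\rangle=\langle w_k^t,f_k\rangle-\langle F_k^t,f_k\rangle\ge0 .
$$

Also, $Ar_k^t$ is an input of $z_{k+1}$, so $\langle r_k^t,Ae_{k+1}\rangle=0$. Hence

$$
\|r_k^t\|^2=\langle r_k^t,Ae_k\rangle-\langle r_k^t,f_k\rangle\le\langle r_k^t,Ad_{k+1}\rangle. \tag{10}
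$$

The Cauchy–Schwarz inequality completes (b).

**(c)** By (1), (9) and skew symmetry,

$$
\langle F_k,e_k\rangle=\langle w^*,z^*-z_k\rangle=-\langle w^*,z_k\rangle. \tag{11}
$$

We have $F_k=F_{k-1}+Ad_k$. The error $e_k$ is orthogonal to $F_{k-1}$, and $e_{k+1}$ is orthogonal to both $F_k$ and $F_{k-1}$. Thus

$$
\langle F_k,e_k\rangle=\langle Ad_k,e_k\rangle=\langle Ad_k,d_{k+1}\rangle,
$$

which proves the first identity.

Since $z_k$ is an input of $w_k$, we have $\langle w_k,z_k\rangle=\langle w^*,z_k\rangle$. Using (11),

$$
\langle w_k,z^*\rangle=\langle w_k,z_k\rangle+\langle F_k+r_k,e_k\rangle=\langle r_k,e_k\rangle .
$$

Finally, $r_k$ is an input of $z_{k+1}$, so $\langle r_k,e_k\rangle=\langle r_k,d_{k+1}\rangle$. ∎

*Proof of Theorem 3.1.* Let bars denote averages over $I$, and let $\ell=|I|$. We have $F(\bar z)=\bar w-\bar r$ and $\bar w\in\mathcal K^*$. Thus $\operatorname{res}_t(\bar z)\le|\bar r^t|$ on every instance. Lemma C.1(b) gives

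$$
\ell^2\|\bar r^t\|^2\le\sum_{k\in I}\|(Ad_{k+1})^t\|^2. \tag{12}
$$

Sum over $t$ and apply Lemma C.1(a):

$$
\ell^2\|\bar r\|^2\le\Lambda^2\sum_{k\in I}\|d_{k+1}\|^2\le\Lambda^2(\mathcal L_i-\mathcal L_{j+1}).
$$

This is the first bound in (4). For (5), insert $\|(Ad_{k+1})^t\|\le\sum_{t'}\Lambda_{tt'}\|d_{k+1}^{t'}\|$ into (12). Then apply Minkowski's inequality to the sum over $k$, followed by Lemma C.1(a).

For the gap, $q$ is an input of every solution head, so $\mathbb E\,q^\top\bar z=\mathbb E\,q^\top z^*=0$. On each instance,

$$
q^\top\bar z=\bar z^\top\bar w-\bar z^\top\bar r\ge-|\bar z|\,|\bar r| ,
$$

because $\bar z\in\mathcal K$ and $\bar w\in\mathcal K^*$. The mean absolute value of a centered quantity is twice the mean of its negative part. Therefore

$$
\mathbb E|q^\top\bar z|\le2\|\bar z\|\|\bar r\|\le2R\|\bar r\| .
$$

The last assertion of the theorem follows from $\mathcal L_1\le\mathcal L_0=R^2$. ∎

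## Appendix D. Proofs of Theorem 3.2 and Corollary 3.3

The first lemma adapts the argument of Applegate et al. (2023) to definition (6).

**Lemma D.1.** *If $M<\infty$, every labeled instance is $\mu$-sharp toward $Z^*\cap B$ for some $\mu>0$.*

*Proof.* After a diagonal change of variables we may take $D$ to be the identity. The set $B$ remains a bounded box containing $0$. By (1),

$$
Z^*\cap B=\{z\in B:F(z)\in\mathcal K^*,\ q^\top z\le0\}.
$$

Hoffman's (1952) theorem bounds the distance to a nonempty polyhedron by a constant times the violation of its defining inequalities. So there is an $H$ with

$$
\delta(z)\le H\big(\operatorname{res}(z)+(q^\top z)_+\big)\qquad(z\in B).
$$

Fix $z\in B$ with $\delta=\delta(z)>0$, and let $\Gamma\ge0$ be the maximum in (6). Put $g=\operatorname{Proj}_{\mathcal K}(-F(z))$, so that $|g|=\operatorname{res}(z)$ and $-F(z)^\top g=|g|^2$. If $g\ne0$, the choice $u=z+\delta g/|g|$ gives $\Gamma\ge\delta\operatorname{res}(z)$. This inequality is trivial if $g=0$. The choice $u=(1-\delta/\operatorname{diam}B)z$ gives $\Gamma\ge\delta\,q^\top z/\operatorname{diam}B$. Hence $\delta^2\le H(1+\operatorname{diam}B)\,\Gamma$. ∎

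**Lemma D.2.** *In the setting of Lemma C.1, let $D$ be any rescaling, $\ell=|I|$, and $\Delta=\sum_{k=i}^{j+1}\|d_k\|_D^2$. Then*

$$
\Delta\le\mathcal L_{i-1}^D-\mathcal L_{j+1}^D,\qquad \|D\bar r\|\le\frac{\Lambda_D\sqrt\Delta}{\ell}.
$$

*For every choice of a point $u\in\mathcal K$ on each instance,*

$$
\langle F(\bar z),\bar z-u\rangle\le\frac{2\Lambda_D\Delta}{\ell}+\|D\bar r\|\,\|u-z^*\|_D. \tag{13}
$$

*Proof.* Parts (a) and (b) of Lemma C.1 hold for each type, so they may be summed with arbitrary positive type weights. This gives the first two claims, as well as

$$
\|Dr_k\|\le\|DAd_{k+1}\|\le\Lambda_D\|d_{k+1}\|_D .
$$

Part (c) now yields

$$
\langle w^*,z_k\rangle\le\Lambda_D\|d_k\|_D\|d_{k+1}\|_D,\qquad
\langle w_k,z^*\rangle\le\Lambda_D\|d_{k+1}\|_D^2 .
$$

Each right-hand side sums over $I$ to at most $\Lambda_D\Delta$.

By skew symmetry and (1), $\langle F(\bar z),\bar z-z^*\rangle=\langle w^*,\bar z\rangle$. Since $F(\bar z)=\bar w-\bar r$,

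$$
\langle F(\bar z),\bar z-u\rangle
=\langle w^*,\bar z\rangle+\langle\bar w,z^*\rangle-\langle\bar w,u\rangle+\langle\bar r,u-z^*\rangle .
$$

Finally $\langle\bar w,u\rangle\ge0$, which proves (13). ∎

*Proof of Theorem 3.2.* Fix $D$ and $\kappa$, and write $\beta=\beta_D(\kappa)$. Let $\ell$ be the power of two with $4\kappa\le\ell<8\kappa$. Consider a dyadic block $I=\{i,\dots,j\}$ of length $\ell$ with $j<K$, and put $\tau=\|\bar z-z^*\|_D$.

On each instance that is $(\Lambda_D/\kappa)$-sharp toward its label, let $u$ attain the maximum in (6) at $\bar z$. On the other instances let $u=\bar z$. Then

$$
\|u-z^*\|_D\le2\tau,\qquad
\langle F(\bar z),\bar z-u\rangle\ge\frac{\Lambda_D}{\kappa}(\tau^2-\beta).
$$

By Lemma D.2 and $\ell\ge4\kappa$,

$$
\tau^2-\beta\le\frac\Delta2+\frac{2\kappa\tau}{\Lambda_D}\|D\bar r\|
\le\frac\Delta2+\frac{\tau^2}4+\frac{4\kappa^2}{\Lambda_D^2}\|D\bar r\|^2
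\le\frac{3\Delta}4+\frac{\tau^2}4. \tag{14}
$$

Thus $\tau^2\le\Delta+\frac43\beta$. Lemma C.1(a) gives $\mathcal L_{j+1}^D\le\tau^2$, so

$$
2\mathcal L_{j+1}^D\le\mathcal L_{i-1}^D+\tfrac43\beta. \tag{15}
$$

The sequence $\mathcal L_k^D$ is nonincreasing. Apply (15) with $i-1=2b\ell$. Whenever $2(b+1)\ell\le K$, we obtain

$$
\mathcal L_{2(b+1)\ell}^D\le\tfrac12\mathcal L_{2b\ell}^D+\tfrac23\beta .
$$

Iterating $\lfloor K/(2\ell)\rfloor\ge\lfloor K/(16\kappa)\rfloor$ times proves (7). The last assertion follows from Lemma D.1, since $\mathcal I$ is finite. ∎

*Proof of Corollary 3.3.* Within a phase, the choice of labels gives $\mathcal L_0^D=\mathbb E\,\delta(z_0)^2$. Let $\ell$ be a power of two and $I=\{1,\dots,\ell\}$. We have $\Delta\le\mathcal L_0^D$. Monotonicity of the loss and convexity give $\|\bar z-z^*\|_D^2\le\mathcal L_0^D$.

Let $u$ attain the maximum in (6) at $\bar z$. Since $\delta(\bar z)\le|\bar z-z^*|_D$, we have $\|u-z^*\|_D\le2(\mathcal L_0^D)^{1/2}$. Lemma D.2 yields

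$$
\mathbb E\,\delta(\bar z)^2\le\frac{4\kappa}{\ell}\,\mathbb E\,\delta(z_0)^2 .
$$

The phase therefore ends no later than the first power of two that is at least $8\kappa$. Lemma D.1 gives the last assertion. ∎

## Appendix E. Proof of Proposition 3.4

**Part 1.** Restrict to one type, and let $V$ be the span of the inputs. The label satisfies $\|a\|\le2$. Minimize $J(v)+\lambda\|v\|^2$ over $V$, with $\lambda=\eta^2/16$. At the minimizer $v$, with output $\hat a$,

$$
\langle a-\hat a,p\rangle=\lambda\langle v,p\rangle\quad(p\in V),\qquad
\lambda\|v\|^2\le J(0)\le4 .
$$

Hence $|\langle a-\hat a,p\rangle|\le\eta\|p\|/2$. By (8), $\langle a-\hat a,\hat a\rangle\ge\lambda\|v\|^2\ge0$, which also implies $\|a-2\hat a\|\le\|a\|\le2$.

If $\|v'-v\|\le\eta/8$, the output changes by at most $\eta/8$. The first calibration quantity then changes by at most $\eta\|p\|/8$, and the second by at most $3\eta/8$. So $v'$ is $\eta$-calibrated.

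In orthonormal coordinates the objective is $2\lambda$-strongly convex and $(2+2\lambda)$-smooth, and $\|v\|\le8/\eta$. Gradient descent from zero reaches such a $v'$ in $O(\eta^{-2}\log(2/\eta))$ steps.

**Parts 2 and 3.** The second calibration inequality gives $\|\hat a^t\|\le\|a^t\|+1$. So $z_k,w_k,F_k,r_k$ have norm $O(1)$, and partial sums within a block of length $\ell$ have norm $O(\ell)$.

Each use of (3) in Lemma C.1 therefore incurs an error $O(\eta)$. The one exception is $\langle\sigma,r_k\rangle$, which is $O(\ell\eta)$. Applying $\langle u,v\rangle\le\frac12\|u\|^2+\frac12\|v\|^2$ in (10) and in part (c), we get

$$
\begin{aligned}
\|d_k\|^2&\le\mathcal L_{k-1}-\mathcal L_k+O(\eta),&
\mathcal L_{j+1}&\le\|\bar z-z^*\|^2+O(\eta),\\
\|r_k\|^2&\le\|d_{k+1}\|^2+O(\eta),&
\|\bar r\|^2&\le\Delta/\ell^2+O(\eta),
\end{aligned}
$$

and (13) holds with an additional $O(\eta)$. For $I=\{1,\dots,K\}$ we have $\Delta\le1+O(K\eta)$, which proves part 2.

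For part 3, inequalities (14) and (15) acquire an additional $O(\kappa^2\eta)$. The loss rises by at most $O(\ell\eta)$ over any $2\ell$ stages. The recursion halves earlier errors every $2\ell$ stages, so their total contribution is $O(\kappa^2\eta)$. ∎

## Appendix F. Proof of Theorem 3.5

We use two standard results.

- The signs of $p$ real polynomials of degree at most $d\ge1$ in $W$ variables take at most $(8edp)^W$ patterns in $\{-1,0,1\}^p$. This follows from Warren's bound in the form given by Goldberg & Jerrum (1995).
- Let a class of $\{0,1\}$-valued functions have at most $S$ restrictions to any $2s$ points. With probability at least $1-\zeta$, every member with true mean $P$ and empirical mean $\hat P$ on $s$ independent samples satisfies $P-\hat P\le2\sqrt{P\alpha_0}$, where $\alpha_0=(\log S+\log(4/\zeta))/s$ (Boucheron et al., 2005, Theorem 5.1). In particular, $P\le2\hat P+4\alpha_0$.

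The network has $W=O(T^2K\log(2K))$ weights. Fix $2s$ instances. We partition the weight space one head at a time, so that on each cell all channels computed so far are polynomials in the weights.

On a current cell, the pre-activations of the next head are polynomials of degree at most $2K$, since each head raises the degree by at most one. Comparing them with the endpoints of their intervals involves at most $4sN$ polynomials. Their signs determine the new cells.

After the $2K$ heads, one more refinement fixes the signs of the coordinates of $F(\bar z_I)$. On each resulting cell, $\operatorname{err}^2-\epsilon^2$ is a polynomial of degree at most $4K$ for each instance. A last refinement fixes these signs. Therefore

$$
S\le(128e\,sNK)^{W(2K+2)},
$$

which proves the first assertion.

For part 1, Theorem 3.1 and Markov's inequality bound the empirical failure rate by $(\Lambda R_0/(K\epsilon))^2$.

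For part 2, Theorem 3.2 gives $\mathcal L_K^D\le\epsilon^2/s$. Every training instance then has error at most $\epsilon$, so the empirical failure rate is zero. ∎

## Appendix G. Proof of Theorem 3.6

Let $0<\rho\le1$. Take $n$ free variables, $c=0$, $M=1$, and the constraints

$$
x_1=\xi,\qquad x_l-\rho\,x_{l-1}=0\quad(2\le l\le n).
$$

The dataset consists of the two instances $\xi=\pm1$. The matrix $G$ is invertible with $\Lambda=\|G\|_2\le1+\rho$. The unique solution is $x_l^*=\xi\rho^{l-1}$, $y^*=0$.

The variable-constraint graph is a path, and $x_l$ is at distance $2l-1$ from the first constraint. For $l\ge K$, a $K$-local solver therefore outputs the same $x_l$ on both instances. Consequently,

$$
\mathbb E(x_l-x_l^*)^2\ge\rho^{2l-2}\qquad(l\ge K). \tag{16}
$$

**Part 1.** Take $\rho=1$ and $n=K$, so that $R=\sqrt K$ and $\Lambda\le2$. The entries of $Gx-h$ sum to $x_K-\xi$. By the Cauchy–Schwarz inequality and (16),

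$$
\mathbb E\operatorname{res}(z)^2\ge\frac{\mathbb E(x_K-\xi)^2}{K}\ge\frac1K\ge\Big(\frac{\Lambda R}{2K}\Big)^2 .
$$

**Part 2.** Take $\rho=(\kappa-1)/(\kappa+1)$ and $n=2K$. The smallest singular value of $A$ is at least $1-\rho$. Since $\mathcal K$ is the whole space, the maximum in (6) equals

$$
|z-z^*|\,|A(z-z^*)|\ge(1-\rho)|z-z^*|^2\ge\frac\Lambda\kappa|z-z^*|^2 .
$$

Both instances are thus $(\Lambda/\kappa)$-sharp. Finally, (16) gives

$$
\|z-z^*\|^2\ge\rho^{2K-2}\sum_{l=0}^{K}\rho^{2l}\ge\frac12\,\rho^{2K-2}\sum_{l=0}^{2K-1}\rho^{2l}=\frac12\,\rho^{2K-2}R^2 .
$$

∎
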